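\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Asking Twice Is Enough: When to Believe Your LLM}
\author{Claude}
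\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prompting a large language model (LLM) repeatedly with its own answers, and measuring the mutual information between them, gives a lower bound on its epistemic uncertainty. A large score is thus a reason to distrust the model. We prove the converse: a small score, computed from just two answers, is a reason to trust it. If the ground truth is an autoregressive softmax model of logit rank $d$, then a query has score at most $\lambda$ and squared Hellinger error above $\ve$ with probability $O(d^{3/2}\sqrt{\lambda+\delta}/\ve)$. Here $\delta$ is the log loss on pairs of answers that the LLM could save by one of two explicit edits. The bound holds for every LLM and query distribution. It does not depend on the length of the answers, the vocabulary, the aleatoric uncertainty or the size of the logits. For bounded likelihood ratios we allow approximate rank and obtain the optimal dependence on the rank and on the number of prompts. The proofs rest on a single bounded key--query score that detects every sufficiently large error of low logit rank.
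\end{abstract}

\section{Introduction}

\begin{quote}
\emph{Just the place for a Snark! I have said it twice:\\
That alone should encourage the crew.}

\hfill---``The Hunting of the Snark'' by L.\ Carroll
\end{quote}

The Bellman's rule of evidence has a modern counterpart. \citet{AKGS} put a query to an LLM, put it again with the first answer shown in the prompt, and measure the mutual information (MI) between the answers. Answers drawn from the ground truth would be independent, however many valid answers there are. It follows that the MI is a lower bound on the divergence of the model from the ground truth. The score therefore responds to \emph{epistemic} uncertainty, which is the model's ignorance, and is not triggered by \emph{aleatoric} uncertainty, which is the variety of valid answers.

An abstention policy, however, serves the answers whose score is \emph{small}, and a lower bound says nothing about those. \citet{AKGS} identify the recognition of small uncertainty as the hard direction and leave it aside. They also find empirically that two answers suffice, although their theory does not say why.

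There are two obstacles to a converse. A model that ignores its context has score zero whatever it says. Moreover, even a model with optimal log loss can have a score near zero while almost all its answers are wrong (Proposition~\ref{prop:hidden}). Existing guarantees for repeated answers do not resolve this for long texts. They either need exact calibration on the event that two answers coincide \citep{JTDM}, or use a number of samples that grows with the number of possible answers \citep{AGGPW}. That number is exponential in the length of an answer.

\paragraph{Contributions.}
We show that the number of possible answers can be replaced by the \emph{logit rank} $d$ of the ground truth, a quantity introduced and measured on modern LLMs by \citet{GLS}.

\emph{(i)} We construct, from the model's answer distribution and the features alone, a bounded key--query score on pairs of answers that detects \emph{every} ground truth of logit rank $d$ far from the model (Theorem~\ref{thm:witness}). Its strength depends only on $d$ and the target accuracy.

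\emph{(ii)} We deduce an \emph{upper bound on epistemic uncertainty} in terms of the two-answer MI (Theorem~\ref{thm:main}). No Bayesian or calibration assumption is made about the LLM. The bound involves only the log loss that two explicit edits could save. To our knowledge this is the first converse for the MI score.

\emph{(iii)} For bounded likelihood ratios we allow approximate rank (Theorem~\ref{thm:approx}). For calibrated models we then show that the divergence studied by \citet{AKGS} lies between $I_n$ and $O(I_n+\sqrt{dI_n})$, where $I_n$ is the MI of $n$ answers (Theorem~\ref{thm:rounds}). The upper bound is attained up to constants for all $n$ and $d$.

\emph{(iv)} We bound the hallucination rate of the MI abstention policy. We also show that two reference answers per held-out query give a finite-sample certificate for any LLM (Section~\ref{sec:tests}).

\paragraph{Notation.}
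The letter $C$ denotes a universal constant that may change between occurrences. We do not optimize constants. Vectors carry the Euclidean norm and matrices the Frobenius norm, $\preceq$ is the positive semidefinite order, and $[k]=\{1,\dots,k\}$.

\section{Preliminaries}

\paragraph{Answers and prompting.}
Queries form a countable set, and $X$ is a random query with an arbitrary distribution. Answers form a set $\cY\subseteq\Sigma^T$, where $\Sigma$ is a finite vocabulary and shorter answers are padded. For a distribution $\mu$ on $\cY$ and a prefix $v$ of length less than $T$, we write $\mu(v)$ for the probability of $v$ and $\mu(a\mid v)$ for that of the next token. Here $a$ ranges over the tokens for which $va$ begins some answer. We call $\mu$ \emph{positive} if its support is $\cY$.

The ground truth for query $x$ is a distribution $P_x$ on $\cY$, and repeated ground-truth answers are independent. The LLM is prompted $n$ times, each prompt containing $x$ and its earlier answers. The law $\tQ^{(n)}_x$ of the $n$ answers is the \emph{pseudo joint distribution} of \citet{AKGS}. We write $Q_x$ for the law of the first answer and $\tQ_x=\tQ_x^{(2)}$. We assume $\tQ_x(y,y')>0$ whenever $P_x(y)P_x(y')>0$, since otherwise the log loss is infinite.

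\paragraph{Information-theoretic quantities.}
The score $I_n(x)$ is the Kullback--Leibler divergence of $\tQ_x^{(n)}$ from the product of its marginals. The squared Hellinger distance is $h^2(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2\in[0,2]$, and the \emph{error} of the LLM is
\[
\err(x)=h^2(P_x,Q_x).
\]
It is at least the probability that the LLM hallucinates, in the sense of giving an answer $y$ with $P_x(y)=0$. For $B\ge1$, two positive distributions are \emph{$B$-close} if $|\ln(\mu(y)/\nu(y))|\le B$ for all $y$. We use the standard inequalities
\begin{equation}\label{eq:hk}
h^2(\mu,\nu)\le\KL(\mu,\nu)\le(2+B)\,h^2(\mu,\nu).
\end{equation}
The first always holds, and the second holds for $B$-close distributions \citep{BM}.

\paragraph{Logit rank.}
Given features $\psi(v,a)\in\R^d$ with $d\ge1$, and $w\in\R^d$, define a distribution $P_w$ on $\cY$ by
\[
P_w(a\mid v)\propto\exp\langle w,\psi(v,a)\rangle .
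\]
Let $\cS(\psi)$ be the closure of $\{P_w:w\in\R^d\}$. Neither $w$ nor $\psi$ is bounded, and the closure contains distributions that forbid some answers. We attach features $\psi_x$ of dimension $d$ to every query.

\paragraph{Calibration.}
The LLM is \emph{calibrated} (for $n$ answers) if $\tQ_X^{(n)}=\E[P_X^{\otimes n}\mid Z]$ for some function $Z$ of the query that determines $\psi_X$. Such a model minimizes the log loss among models that see only $Z$. Any prior on finitely many ground truths gives an example, with one query per ground truth and $Z$ constant.

\section{Errors that repeated answers can and cannot reveal}

Without structure, no fixed number of prompts suffices. Omitted proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:hidden}
For every $n\ge2$ and prime $q\ge n$ there is a calibrated LLM with $T=2$ and $|\Sigma|=q$ that hallucinates with probability $1-1/q$ and has $I_n\le n^2(\ln q)/q$.
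\end{proposition}

For $n=2$ the valid answers in this example form a line in a finite plane. The ground truth then has only two parameters, so counting parameters cannot yield a converse. What does yield one is the following assumption.

\begin{assumption}[Low logit rank]\label{asm:rank}
$P_x\in\cS(\psi_x)$ for every query $x$.
\end{assumption}

It holds if the matrix of mean-centered ground-truth logits, with rows indexed by queries and columns by pairs $(v,a)$, has rank at most $d$. This is the extended logit matrix of \citet{GLS}. It also holds if the ground truth is obtained by refitting a linear output layer with $d$ weights, separately for each query, on top of an arbitrary network. The entropy of $P_x$ is unrestricted.

For positive $P$ and $Q$ we measure a violation of the assumption by $\alpha(P,Q,\psi)=\inf_w\alpha_w$, where
\[
\alpha_w=\sum_v\big(P(v)+Q(v)\big)\sum_a\big(P(a\mid v)+Q(a\mid v)\big)\ln^2\frac{P(a\mid v)}{P_w(a\mid v)} .
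\]
This is the squared error of the best rank-$d$ logits along typical answers. It vanishes if $P\in\cS(\psi)$.

\subsection{One key--query score detects every error}

The next theorem is the technical core of the paper. It is proved in Appendix~\ref{app:witness}.

\begin{theorem}[Witness]\label{thm:witness}
There is a universal $c\in(0,1]$ with the following property. For every distribution $Q$ on $\cY$, all features $\psi$ of dimension $d$, and every $\ve\in(0,2]$, there is a map $u$ from $\cY$ to the unit ball of a Euclidean space of dimension $O(d^2)$ such that $f(y,y')=\langle u(y),u(y')\rangle$ satisfies:
\begin{enumerate}
\item[(a)] $\E_Qu=0$ and $\E_{Q\otimes Q}f^2\le\ve^2/d$.
\item[(b)] $\|\E_Pu\|^2\ge c\,\ve^2/d^2$ for every $P\in\cS(\psi)$ with $h^2(P,Q)>\ve$.
\item[(c)] $\|\E_Pu\|^2\ge c\,\ve\,h^2(P,Q)/(B^2d)$ for every $P$ that is $B$-close to $Q$ and satisfies $h^2(P,Q)>\max\{\ve,50\,\alpha(P,Q,\psi)\}$.
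\end{enumerate}
\end{theorem}

The map $u$ is chosen before $P$, and $\E_{P\otimes P}f=\|\E_Pu\|^2$. So whatever the error is, two ground-truth answers have positively correlated embeddings.

The obvious candidate for $u$ is the whitened sum of the features along the answer. It fails because the covariance used for whitening can be dominated by rare prefixes with huge logits. Worse, $P$ may never visit those prefixes. We therefore stop each answer when it exhausts a budget, and whiten with a matrix that is consistent with this stopping rule. We then record the stopped sum, its quadratic variation, and whether the stop occurred. If $P$ avoids the prefixes that carry the variance, the quadratic variation changes. If it visits them, the sum drifts.

\section{An upper bound on epistemic uncertainty}

For each $(Q,\psi,\ve)$ fix a witness as in Theorem~\ref{thm:witness}, and write $u_{x,\ve}$ and $f_{x,\ve}$ for the witness of $(Q_x,\psi_x,\ve)$. Consider two ways of editing the LLM:
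\begin{equation}\label{eq:edits}
\tQ'_x(y,y')\propto\sqrt{\tQ_x(y,y')\,\tQ_x(y',y)}
\qquad\text{or}\qquad
\tQ'_x(y,y')\propto\tQ_x(y,y')\,e^{\beta f_{x,\ve}(y,y')} .
\end{equation}
The first removes the dependence on the order of the answers. The second adds one key--query score to the log-probability of a pair. Its scalars $\beta\in[0,1]$ and $\ve\in(0,2]$ are shared by all queries.

\begin{definition}[Edit gap]
For a set $A$ of queries, $\delta(A)$ is the supremum over the edits \eqref{eq:edits} of the saving in log loss
\[
\E\Big[\one\{X\in A\}\;\E_{P_X\otimes P_X}\ln\frac{\tQ'_X}{\tQ_X}\Big].
\]
We also write $\Delta(A)=\E[I_2(X)\one\{X\in A\}]+\delta(A)$.
\end{definition}

The gap is nonnegative, as $\beta=0$ is allowed. It is at most the excess log loss of the LLM over any class of models that contains the edits (applied on $A$). If the LLM is calibrated and $A$ is determined by $Z$, then $\delta(A)=0$, because the edits are functions of $Z$.

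\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:rank}, for every LLM, every set $A$ of queries and every $\ve\in(0,2]$,
\[
\Pr\big(X\in A,\ \err(X)>\ve\big)\le\frac{C\,d^{3/2}}{\ve}\sqrt{\Delta(A)} .
\]
\end{theorem}

In words, a model that is often wrong must either react to its own first answer or be improvable by a simple edit. Neither $T$, $|\Sigma|$ nor any norm appears. The gap cannot be dropped, since a model that ignores its context has $I_2=0$. It only needs to be polynomially small in $d/\ve$.

\subsection{Approximate rank}

The low rank observed in practice is approximate. Bounded likelihood ratios let us remove Assumption~\ref{asm:rank} and improve the dependence on $d$. Write $\alpha(x)=\alpha(P_x,Q_x,\psi_x)$.

\begin{theorem}\label{thm:approx}
If $P_x$ and $Q_x$ are $B$-close for all $x\in A$, then
\[
\E\big[\err(X)\one\{X\in A\}\big]\le100\,\E\big[\alpha(X)\one\{X\in A\}\big]+CB^2\sqrt{d\,\Delta(A)} .
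\]
\end{theorem}

The approximation error is not multiplied by $d$. If all token probabilities are at least $e^{-B_0}$, with $B_0\ge1$, one may take $B=TB_0$.

\subsection{Asking more than twice}

For calibrated models, longer prompts amplify the signal. In the next theorem $I_n=I_n(X)$, which is a function of $Z$.

\begin{theorem}\label{thm:rounds}
Let the LLM be calibrated for $n\ge2$ answers, and let Assumption~\ref{asm:rank} hold. For every $\ve\in(0,2]$,
\begin{equation}\label{eq:rounds1}
\ve\,\Pr\big(\err(X)>\ve\mid Z\big)\le C\,\frac{I_n+d^{3/2}\sqrt{I_n}}{n}.
\end{equation}
If ground truths with the same value of $Z$ are $B$-close to one another, then also
\begin{gather}
\E[\err(X)\mid Z]\le C\,\frac{I_n+B^2\sqrt{dI_n}}{n},\label{eq:rounds2}\\
I_n\ \le\ \E\big[\KL(\tQ_X^{(n)},P_X^{\otimes n})\mid Z\big]\ \le\ CB^3\big(I_n+\sqrt{dI_n}\big).\label{eq:rounds3}
\end{gather}
\end{theorem}

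The middle term of \eqref{eq:rounds3} is the metric of \citet{AKGS}, and the left inequality is their theorem. The right inequality is its converse.

\subsection{How tight are the bounds?}

\begin{proposition}\label{prop:tight}
(i) For all $d,n\ge2$ and $\gamma\in(0,1)$ there is a calibrated LLM satisfying Assumption~\ref{asm:rank}, with $(\ln3)$-close ground truths, such that $\err\ge\gamma/15$ on every query and $(I_n+\sqrt{dI_n})/n\le2\gamma$.

(ii) For every even $d$ there is a calibrated LLM satisfying Assumption~\ref{asm:rank} such that $\err>1/2$ on every query and $I_2\le4/d^2$.
\end{proposition}

By (i), Theorem~\ref{thm:approx} and the bounds \eqref{eq:rounds2} and \eqref{eq:rounds3} are optimal up to constants when $B$ is constant. That example has only $2d-1$ answers. For bounded ratios, then, exponentially many answers of rank $d$ are no harder than $O(d)$ unrelated ones. By (ii), unbounded logits are strictly harder: the factor $d^{3/2}$ in Theorem~\ref{thm:main} cannot be replaced by $o(d)$. We do not know the best exponent in $[1,3/2]$.

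\section{Score-based acceptance tests}\label{sec:tests}

The MI abstention policy serves an answer from $Q_x$ when $x$ lies in $A_\lambda=\{x:I_2(x)\le\lambda\}$.

\begin{corollary}\label{cor:policy}
Under Assumption~\ref{asm:rank}, let $\kappa=Cd^{3/2}\sqrt{\lambda+\delta(A_\lambda)}$, with the constant of Theorem~\ref{thm:main}. If $0<\kappa\le1$, the policy serves a hallucinated answer with probability at most $\kappa\ln(2e/\kappa)$.
\end{corollary}

The policy does not reject queries merely because they have many valid answers. For a calibrated model, data processing gives $I_2\le\E[\KL(P_X,Q_X)\mid Z]$. So every group of queries with average excess risk at most $\lambda$ is accepted, whatever its entropy.

When the edit gap is unknown, held-out data can take its place. Fix $A$ and $\ve$. Let $X_1,\dots,X_k$ be independent copies of $X$, each with two independent ground-truth answers $Y_i,Y_i'$, and put
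\[
\widehat S=\frac1k\sum_{i=1}^k\one\{X_i\in A\}\,f_{X_i,\ve}(Y_i,Y_i').
\]

\begin{corollary}\label{cor:audit}
Under Assumption~\ref{asm:rank}, for every LLM, with probability at least $1-\rho$ over the held-out data,
\[
\Pr\big(X\in A,\ \err(X)>\ve\big)\le\frac{d^2}{c\,\ve^2}\Big(\widehat S+\sqrt{2\ln(1/\rho)/k}\Big).
\]
Moreover, $\E\widehat S\le18\max\{\ve\sqrt{\Delta(A)/d},\,\Delta(A)\}$.
\end{corollary}

The certificate is always valid. When $\Delta(A)$ is small, it becomes informative after $\mathrm{poly}(d/\ve)$ queries. It needs no labels of answers as true or false, and no two answers need ever coincide.

\section{Conclusions}

For ground truths of low logit rank, the MI of two answers controls epistemic uncertainty from above as well as from below. The condition on the LLM is near-optimal log loss on pairs of answers, relative to two edits. We have not tested whether ordinary pretraining achieves this. The guarantees need scores that are polynomially small in $d$, and Proposition~\ref{prop:tight} shows that this is unavoidable in the worst case. The optimal exponent of $d$ for unbounded logits remains open.

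\appendix

\section{Related work}

\subsection{Predicting several answers}

The closest earlier converse is due to \citet{JTDM}. For an exactly calibrated pair predictor, they bound the hallucination rate by the mean of $1-Q(y)/Q(y\mid y)$, where $Q(y\mid y)$ is the probability of repeating $y$. Their bound needs no rank assumption, but it is not stable under small excess loss. To see this, append $m$ fair bits to the answers in Proposition~\ref{prop:tight}(ii), reset $Q(y\mid y)$ to $Q(y)$, and rescale the rest of each row. The log loss grows by at most $2^{-m}\ln2$. Their bound becomes zero, while half the answers are still hallucinated. Theorem~\ref{thm:main} tolerates polynomially small excess loss.

\citet{JTDM} also give distribution-free intervals for binary answers, which \citet{Bar} showed to be essentially impossible with one label per query. Corollary~\ref{cor:audit} uses pairs in the same way for long answers. \citet{AGGPW} extend calibration to $n$ answers, and the sample complexity of their post-hoc procedure scales as $|\cY|^n$. \citet{YN} relate the log loss of exchangeable sequence models to inference about a latent parameter.

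\subsection{Calibration from local optimality}

\citet{BGHN} show that a model whose loss cannot be improved by simple post-processing is calibrated, and \citet{Nak} apply this principle to LLMs. Our edit gap follows the same principle. The new point is that one family of edits detects every low-rank error.

\subsection{Origins of the techniques}

Whitening by repeated outlier removal goes back to \citet{BFKV}. It is related to robust scatter estimation \citep{Mar} and to the normalization of \citet{For}. We adapt it to stopped martingales. Comparing each token with a decoy is the device of noise-contrastive estimation \citep{GH}. The link between divergences and feature means is used for testing by \citet{DDK}, with bounds that depend on the size of the parameters. The factor $\sqrt d$ parallels the information ratio of linear bandits \citep{RVR}. Lemma~\ref{lem:hellinger} is a version of classical inequalities for Hellinger processes \citep{JS}, and we prove it for completeness.

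\section{Omitted proofs}\label{app:proofs}

The main theorems combine Theorem~\ref{thm:witness} with the following bound on
\[
S(A,\ve)=\E\big[\one\{X\in A\}\,\|\E_{P_X}u_{X,\ve}\|^2\big].
\]

\begin{lemma}\label{lem:edit}
$S(A,\ve)\le18\max\{\ve\sqrt{\Delta(A)/d},\,\Delta(A)\}$.
\end{lemma}

\begin{proof}
Fix a query and drop it from the notation. Let $Q^*$ be the second marginal of $\tQ$, let $\nu=Q\otimes Q$, and let $H=h^2(\tQ,\nu)$. The triangle inequality and \eqref{eq:hk} give
\[
H\le2h^2(\tQ,Q\otimes Q^*)+2h^2(Q,Q^*)\le2I_2+2h^2(Q,Q^*).
\]
Let $\tQ^\top(y,y')=\tQ(y',y)$, and let $\omega=\sum\sqrt{\tQ\,\tQ^\top}$ be the normalizer of the first edit. Since $P\otimes P$ is symmetric, this edit saves exactly $-\ln\omega$. By data processing,
\[
h^2(Q,Q^*)\le h^2(\tQ,\tQ^\top)=2(1-\omega)\le-2\ln\omega .
\]
Averaging over queries in $A$ yields $\E[H\one\{X\in A\}]\le2\E[I_2\one\{X\in A\}]+4\delta(A)$.

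For the second edit put $g=e^{\beta f}-1$. Since $|\beta f|\le1$, we have $g\le\beta f+\beta^2f^2$ and $|g|\le2\beta|f|\le2$. Also $\E_\nu f=0$. Hence
\begin{align*}
\ln\E_{\tQ}e^{\beta f}\le\E_{\tQ}g
&=\E_\nu g+2\sum g\sqrt\nu\,\Big(\sqrt{\tQ}-\sqrt\nu\Big)+\sum g\Big(\sqrt{\tQ}-\sqrt\nu\Big)^2\\
&\le\beta^2\E_\nu f^2+(\E_\nu g^2+H)+2H\ \le\ 5\beta^2\ve^2/d+3H,
\end{align*}
by Theorem~\ref{thm:witness}(a). This edit saves $\beta\|\E_Pu\|^2-\ln\E_{\tQ}e^{\beta f}$. Averaging over $A$ gives
\[
\beta S(A,\ve)\le5\beta^2\ve^2/d+13\Delta(A).
\]
Take $\beta=\min\{1,\sqrt{d\Delta(A)}/\ve\}$, or let $\beta\downarrow0$ if $\Delta(A)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ be the probability in question and $z=d^{3/2}\sqrt{\Delta(A)}/\ve$. We may assume $z\le1$. Theorem~\ref{thm:witness}(b) gives $S(A,\ve)\ge c\ve^2p/d^2$. By Lemma~\ref{lem:edit}, $p\le(18/c)\max\{z,z^2/d\}\le18z/c$.
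\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $m$ be the left-hand side. We may assume $m>100\,\E[\alpha(X)\one\{X\in A\}]$. Put $\ve=m/4$. For every $x\in A$,
\[
\|\E_{P_x}u_{x,\ve}\|^2\ge\frac{c\,\ve}{B^2d}\big(\err(x)-\ve-50\alpha(x)\big),
\]
because either Theorem~\ref{thm:witness}(c) applies or the right-hand side is not positive. Thus $S(A,\ve)\ge c\ve^2/(B^2d)$, and Lemma~\ref{lem:edit} gives $\ve\le CB^2\sqrt{d\Delta(A)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Condition on $Z$ throughout, and write $P=P_X$ and $Q=Q_X$. Given $X$, draw $Y_1,\dots,Y_n$ independently from $P$. By calibration their joint law is $\tQ^{(n)}$. Put
\[
Q_m=\E[P\mid Y_1,\dots,Y_m],\qquad a_m=I(Y_{m+1};Y_1,\dots,Y_m)=\E\,\KL(Q_m,Q).
\]
The chain rule and exchangeability give
\[
I_n=\sum_{m=0}^{n-1}a_m,\qquad a_{m+1}-a_m=I(Y_{m+1};Y_{m+2}\mid Y_1,\dots,Y_m)\ge0 .
\]
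With $k=\lfloor n/2\rfloor\ge n/3$ it follows that $a_k\le I_n/(n-k)\le2I_n/n$. Hence some $m<k$ satisfies
\begin{equation}\label{eq:m}
a_m\le2I_n/n,\qquad a_{m+1}-a_m\le a_k/k\le6I_n/n^2 .
\end{equation}
Given $Y_1,\dots,Y_m$, the conditional law of $(Y_{m+1},Y_{m+2})$ is a calibrated pair model for the posterior distribution of $X$. Its edit gap is zero and its first marginal is $Q_m$. Theorem~\ref{thm:main} and Jensen's inequality therefore give
\[
\ve\Pr\big(h^2(P,Q_m)>\ve/4\big)\le Cd^{3/2}\sqrt{a_{m+1}-a_m}.
\]
By Markov's inequality and \eqref{eq:hk}, $\ve\Pr(h^2(Q_m,Q)>\ve/4)\le4a_m$. Since $h^2(P,Q)\le2h^2(P,Q_m)+2h^2(Q_m,Q)$, these bounds and \eqref{eq:m} prove \eqref{eq:rounds1}.

In the $B$-close case, every mixture of the ground truths is $B$-close to each of them. Theorem~\ref{thm:approx} applies with $\alpha=0$ and gives
\[
\E\,h^2(P,Q)\le2a_m+CB^2\sqrt{d(a_{m+1}-a_m)},
\]
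which proves \eqref{eq:rounds2}. All marginals of $\tQ^{(n)}$ equal $Q$, so $\KL(\tQ^{(n)},P^{\otimes n})=I_n+n\KL(Q,P)$. Now \eqref{eq:rounds3} follows from \eqref{eq:hk} and \eqref{eq:rounds2}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:policy} and~\ref{cor:audit}]
The probability in Corollary~\ref{cor:policy} is at most
\[
\E[\err(X)\one\{X\in A_\lambda\}]\le\int_0^2\min\{1,\kappa/\ve\}\,\mathrm{d}\ve=\kappa\ln(2e/\kappa),
\]
by Theorem~\ref{thm:main}. In Corollary~\ref{cor:audit}, the terms of $\widehat S$ are independent, lie in $[-1,1]$ and have mean $S(A,\ve)$. Apply Hoeffding's inequality and Theorem~\ref{thm:witness}(b) for the first claim, and Lemma~\ref{lem:edit} for the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
Draw a uniform polynomial $g$ of degree less than $n$ over $\mathbb F_q$. Let the ground truth be uniform on the pairs $(a,g(a))$. Then $Q$ is uniform on $\mathbb F_q^2$, so it hallucinates with probability $1-1/q$. Values of $g$ at up to $n$ distinct points are independent and uniform. If $N$ is the number of distinct first tokens among $n$ answers, then $I_n=\E[n-N]\ln q\le\binom n2(\ln q)/q$.
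\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
(i) Let $k=d-1$ and $T=1$, with answers $0$ and $(i,b)\in[k]\times\{\pm1\}$. For uniform $s\in\{\pm1\}^k$ let
\[
P(0)=1-\gamma,\qquad P(i,b)=\frac{\gamma}{2k}\Big(1+\frac{bs_i}{2}\Big).
\]
These distributions are $(\ln3)$-close. They are softmax distributions for the features $\psi(0)=e_0$ and $\psi(i,b)=be_i$, where $e_0,\dots,e_k$ is the standard basis of $\R^d$. Their error is $\gamma(2-\sqrt{3/2}-\sqrt{1/2})\ge\gamma/15$.

The indices of $n$ answers have the same law under $\tQ^{(n)}$ and $Q^{\otimes n}$. Given the indices, signs belonging to different indices are independent. An index seen $N_i\ge1$ times contributes at most $(N_i-1)\ln2$ to $I_n$, since its first sign is uniform. Therefore
\[
I_n\le\min\Big\{\E\sum_iN_i,\ \E\sum_i\binom{N_i}{2}\Big\}\le\min\{n\gamma,\ n^2\gamma^2/d\},
\]
using $d\le2k$. The claim follows.

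(ii) Let $k=d/2$, and draw $s\in[k]$ and $\zeta\in\{\pm1\}^d$ uniformly and independently. The first token $(t,z)$ of an answer is uniform on $[k]\times\{\pm1\}^d$, and the second token is $b=\zeta_{s+t}z_{s+t}$. Use zero features for the first token. For the second, take
\[
\psi_i\big((t,z),b\big)=b\,z_i\,4^{2ti},\qquad w_i=K\zeta_i\,4^{-(i-s)^2},\qquad i\in[d].
\]
Then
\[
\langle w,\psi\rangle=bK\,4^{t^2+2st}\sum_i\zeta_iz_i\,4^{-(i-s-t)^2}.
\]
The term $i=s+t$ determines the sign of the sum, because $2\sum_{j\ge1}4^{-j^2}<1$. Letting $K\to\infty$ shows that the ground truth lies in $\cS(\psi)$.

The distribution $Q$ is uniform, so $\err=2-\sqrt2>1/2$. The density of $\tQ$ with respect to $Q\otimes Q$ is
\[
1+bb'\,\one\{t=t'\}\,\frac1k\sum_{s=1}^kz_{s+t}z'_{s+t}.
\]
Its variance under $Q\otimes Q$ is $k^{-2}$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so $I_2\le4/d^2$.
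\end{proof}

\section{Construction of the witness}\label{app:witness}

We prove Theorem~\ref{thm:witness}. Until the last paragraph, $Q$ and $P$ are positive. Set
\[
r=d+1,\qquad R=500\,r/\ve,\qquad\text{so that}\qquad1000/\ve\le R\le1000\,d/\ve .
\]
Fix a ridge parameter $\eta>0$, which will tend to zero.

\subsection{Decoy tokens}

Generate an answer $a_1\cdots a_T$ from $P$, and let $v_t=a_1\cdots a_{t-1}$. At each step also draw a decoy $a'_t\sim Q(\cdot\mid v_t)$, independently of $a_t$ given the past. Let $\cF_t$ be generated by the first $t$ pairs. Write $\bP_P$ and $\bE_P$ for probability and expectation in this experiment, and $\bP_Q$ and $\bE_Q$ when the answer is generated from $Q$. Sums over $t$ run over $t\le T$. Define
\begin{gather*}
\phi(v,a)=\big(\psi(v,a),\ln Q(a\mid v)\big)\in\R^r,\qquad\xi_t=\phi(v_t,a_t)-\phi(v_t,a_t'),\\
M_t=\ln\frac{P(a_t\mid v_t)\,Q(a'_t\mid v_t)}{Q(a_t\mid v_t)\,P(a'_t\mid v_t)} .
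\end{gather*}
If $P=P_w$, the normalizers cancel and $M_t=\langle\theta,\xi_t\rangle$ with $\theta=(w,-1)$.

Let $g_t$ be $\cF_t$-measurable and change sign when $a_t$ and $a'_t$ are exchanged. Under $\bP_P$, the conditional probabilities of $(a_t,a_t')$ and $(a_t',a_t)$ have ratio $e^{M_t}$. Grouping these two outcomes gives
\begin{equation}\label{eq:swap}
\bE_Pg_t=\bE_P\big[g_t\tanh(M_t/2)\big],\qquad\bE_Q[g_t\mid\cF_{t-1}]=0 .
\end{equation}

\begin{lemma}\label{lem:hellinger}
For any stopping time $\tau$ with values in $[T]\cup\{\infty\}$,
\[
h^2(P,Q)\le24\,\pi+20\,G,\qquad\text{where}\quad\pi=\bP_P(\tau\le T),\quad G=\bE_P\sum_{t<\tau}\tanh^2(M_t/2).
\]
\end{lemma}

\begin{proof}
Let $p$ and $q$ be the token distributions at $v_t$, and put $\rho_t=\sum_a\sqrt{p(a)q(a)}$. Writing $x=p(a)q(a')$ and $y=p(a')q(a)$,
\[
\bE_P[\tanh^2(M_t/2)\mid\cF_{t-1}]=\frac12\sum_{a,a'}\frac{(x-y)^2}{x+y}\ge\frac12\sum_{a,a'}(\sqrt x-\sqrt y)^2=1-\rho_t^2\ge1-\rho_t .
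\]
Let $L_t=\sqrt{Q(a_1\cdots a_t)/P(a_1\cdots a_t)}$ and $L_0=1$. Then $L_t^2$ is a $\bP_P$-martingale, and $\bE_P[L_t\mid\cF_{t-1}]=\rho_tL_{t-1}$. Let $\tau'$ be the minimum of $\tau$, $T$ and the first time that $L_t\ge2$. Since $\{t\le\tau'\}$ and $\{t\le\tau\}$ belong to $\cF_{t-1}$,
\[
s:=\bE_P(1-L_{\tau'})=\bE_P\sum_{t\le\tau'}L_{t-1}(1-\rho_t)\le2\,\bE_P\sum_{t\le\tau}\tanh^2(M_t/2)\le2(G+\pi).
\]
Also $\bE_P(L_{\tau'}-1)^2=2s$, because $\bE_PL_{\tau'}^2=1$. On $\{\tau'<T\}$, either $L_{\tau'}\ge2$, and then $L_{\tau'}\le2(L_{\tau'}-1)^2$, or $L_{\tau'}<2$ and $\tau\le T$. Hence
\[
h^2(P,Q)=2\,\bE_P(1-L_T)\le2s+2\,\bE_P\big[L_{\tau'}\one\{\tau'<T\}\big]\le10s+4\pi.\qedhere
\]
\end{proof}

\subsection{Whitening a stopped sum}

For a positive definite matrix $\Lambda$, put
\[
z_t=\Lambda^{-1/2}\xi_t,\qquad N_t=\Big\|\sum_{s<t}z_s\Big\|^2+\sum_{s<t}\|z_s\|^2 .
\]
Let $\tau$ be the first $t\le T$ with $N_t+\|z_t\|^2>R$, and $\tau=\infty$ if there is none. Define weights $b_t=1$ for $t<\tau$ and $b_t=0$ for $t>\tau$. At the stopping time let $b_\tau=\sqrt{R-N_\tau}/\|z_\tau\|$ if $N_\tau<R$, and $b_\tau=0$ otherwise. Set
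\[
U=\sum_tb_tz_t,\qquad V=\sum_tb_t^2z_tz_t^\top .
\]
At the last index with $b_t>0$ we have $N_t+b_t^2\|z_t\|^2\le R$. Thus
\begin{equation}\label{eq:sup}
\tr V\le R,\qquad\|U\|^2\le2R .
\end{equation}
On $\{\tau\le T\}$ we have $N_\tau+b_\tau^2\|z_\tau\|^2\ge R$ and $\sum_{s<\tau}z_s=U-b_\tau z_\tau$. Therefore
\begin{equation}\label{eq:stop}
2\|U\|^2+3\tr V\ge R\qquad\text{on }\{\tau\le T\}.
\end{equation}
The weight $b_t$ depends only on the past and on $\|z_t\|$. So $b_tz_t$ changes sign when $a_t$ and $a_t'$ are exchanged, and \eqref{eq:swap} gives $\bE_QU=0$ and $\bE_QUU^\top=\bE_QV$.

We now choose $\Lambda$. Let
\[
F(\Lambda)=\eta\,\Id+\bE_Q\sum_tb_t^2\xi_t\xi_t^\top .
\]
Increasing $\Lambda$ cannot increase any $N_t$ or $\|z_t\|$, so it cannot decrease any $b_t$. Hence $F$ is monotone for $\preceq$. Start from $\Lambda_0=\eta\,\Id+\bE_Q\sum_t\xi_t\xi_t^\top$, which satisfies $F(\Lambda_0)\preceq\Lambda_0$, and iterate $\Lambda_{j+1}=F(\Lambda_j)$. The sequence decreases and is bounded below by $\eta\,\Id$. Whenever $\Lambda_{j+1}\succeq\Lambda_j/2$ fails, the determinant at least halves. Some iterate $\Lambda$ therefore satisfies $\Lambda/2\preceq F(\Lambda)\preceq\Lambda$. For this $\Lambda$,
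\begin{equation}\label{eq:white}
\tfrac12\Id-\eta\Lambda^{-1}\ \preceq\ \bE_QV\ \preceq\ \Id .
\end{equation}
In particular $\bE_Q\|U\|^2=\bE_Q\tr V\le r$, and \eqref{eq:stop} yields
\begin{equation}\label{eq:rare}
\bP_Q(\tau\le T)\le5r/R=\ve/100 .
\end{equation}

\subsection{The embedding and part (a)}

Define
\[
W=\Big(U,\ \frac{V}{\sqrt R},\ \frac{10}{\sqrt\ve}\,\one\{\tau\le T\}\Big),\qquad
u(y)=\frac{\bE_Q[W\mid a_1\cdots a_T=y]-\bE_QW}{4\sqrt R}.
\]
By \eqref{eq:sup}, $\|W\|^2\le4R$, so $\|u\|\le1$. Clearly $\E_Qu=0$.

Under $\bP_Q$, each of the three blocks of $W$ has a second-moment matrix with operator norm at most $1$ and trace at most $r$. For the first and third blocks this follows from \eqref{eq:white} and \eqref{eq:rare}. For the second, $\|V\|^2\le R\tr V$, and for any matrix $J$ with $\|J\|=1$ the Cauchy--Schwarz inequality gives
\[
\bE_Q\langle J,V\rangle^2\le\bE_Q\big[\tr V\cdot\tr(J^\top VJ)\big]\le R .
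\]
Hence $\bE_QWW^\top$ has operator norm at most $3$ and trace at most $3r$. By Jensen's inequality, $K=\E_Quu^\top\preceq\bE_QWW^\top/(16R)$. So
\[
\E_{Q\otimes Q}f^2=\tr K^2\le\frac{9r}{256R^2}\le\frac{\ve^2}{d},
\]
which is (a).

Given the answer, the decoys have the same law under $\bP_P$ and $\bP_Q$. Consequently
\begin{equation}\label{eq:gamma}
\|\E_Pu\|^2=\frac{\Gamma}{16R},\qquad\text{where}\quad\Gamma=\|\bE_PW-\bE_QW\|^2 .
\end{equation}

\subsection{Parts (b) and (c)}

Abbreviate $h^2=h^2(P,Q)>\ve$. Since $R\le1000d/\ve$, by \eqref{eq:gamma} it suffices to prove, for all small enough $\eta$,
\begin{equation}\label{eq:goal}
\Gamma\ge\frac1{256R}\ \text{ in case (b)},\qquad\Gamma\ge\frac{h^2}{640000\,B^2}\ \text{ in case (c)}.
\end{equation}
Take $\pi$ and $G$ from Lemma~\ref{lem:hellinger}, for the stopping time $\tau$ above. If $\pi\ge h^2/48$, then \eqref{eq:rare} gives $\pi-\bP_Q(\tau\le T)\ge h^2/100$. The third block of $W$ then shows that $\Gamma\ge h^4/(100\ve)\ge h^2/100$, which implies both bounds in \eqref{eq:goal}. We may therefore assume $\pi<h^2/48$, and so
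\begin{equation}\label{eq:G}
G\ge h^2/40 .
\end{equation}
For a vector $w$ specified below, put $\theta=(w,-1)$, $\sigma^2=\theta^\top\Lambda\theta$ and $e=\Lambda^{1/2}\theta/\sigma$. Then $e$ is a unit vector, $\langle e,z_t\rangle=\langle\theta,\xi_t\rangle/\sigma$, and \eqref{eq:swap} gives
\begin{equation}\label{eq:drift}
\sqrt\Gamma\ \ge\ \langle e,\bE_PU\rangle=\frac1\sigma\,\bE_P\sum_tb_t\langle\theta,\xi_t\rangle\tanh(M_t/2).
\end{equation}

\paragraph{Unbounded logits.}
Let $P=P_w$, so that $M_t=\langle\theta,\xi_t\rangle$. Put
\[
g_t=b_tM_t/\sigma,\qquad\kappa=e^\top(\bE_PV)e=\bE_P\sum_tg_t^2 .
\]
By \eqref{eq:sup}, $|g_t|\le\sqrt R$ and $\kappa\le R$. Since $|M_t|\ge2|\tanh(M_t/2)|$, \eqref{eq:G} gives
\begin{equation}\label{eq:sk}
\sigma^2\kappa\ge4G\ge\ve/10 .
\end{equation}
In particular $\sigma^2\ge\ve/(10R)$. As $e^\top\Lambda^{-1}e=\|\theta\|^2/\sigma^2$, \eqref{eq:white} shows that $e^\top(\bE_QV)e\ge1/4$ whenever $\eta\le\ve/(40R\|\theta\|^2)$.

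If $\kappa\le1/8$, then $\|\bE_PV-\bE_QV\|\ge1/8$. The second block of $W$ gives $\Gamma\ge1/(64R)$.

Suppose instead that $\kappa>1/8$. We have $|M_t|\ge\sigma|g_t|$, and $\tanh x\ge\frac12\min\{x,1\}$ for $x\ge0$. Together with $|g_t|\le\sqrt R$ this gives
\[
g_t\tanh(M_t/2)\ge\frac{g_t^2}{2}\min\Big\{\frac\sigma2,\frac1{\sqrt R}\Big\}.
\]
By \eqref{eq:drift} and \eqref{eq:sk},
\[
\Gamma\ge\min\Big\{\frac{\kappa^2\sigma^2}{16},\frac{\kappa^2}{4R}\Big\}\ge\min\Big\{\frac{\ve}{1280},\frac1{256R}\Big\}=\frac1{256R}.
\]
This proves \eqref{eq:goal} in case (b).

\paragraph{Bounded ratios.}
Let $P$ be as in (c), and choose $w$ with $\alpha_w\le h^2/40$. The residual $\omega_t=M_t-\langle\theta,\xi_t\rangle$ equals $\ell(a_t)-\ell(a'_t)$, where $\ell(a)=\ln(P(a\mid v_t)/P_w(a\mid v_t))$. Hence $\bE_P\sum_t\omega_t^2$ and $\bE_Q\sum_t\omega_t^2$ are both at most $2\alpha_w$. Moreover,
\[
(M_t-\omega_t)\tanh(M_t/2)\ge2\tanh^2(M_t/2)-|\omega_t\tanh(M_t/2)|\ge\tanh^2(M_t/2)-\omega_t^2/4 .
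\]
So \eqref{eq:drift} and \eqref{eq:G} give
\begin{equation}\label{eq:num}
\sigma\sqrt\Gamma\ge G-\alpha_w/2\ge h^2/80 .
\end{equation}

It remains to bound $\sigma$. Prefix probabilities under $P$ and $Q$ differ by a factor of at most $e^B$. The token distributions $p$ and $q$ at any prefix thus satisfy $|m|\le2B$, where $m=\ln(p/q)$. The inequality $m^2\le(2+|m|)(e^m-1-m)$, valid for all real $m$, gives
\[
\bE_Q[M_t^2\mid\cF_{t-1}]\le2\,\E_qm^2\le4(1+B)\KL(q,p).
\]
By the chain rule and \eqref{eq:hk}, $\bE_Q\sum_tM_t^2\le4(1+B)\KL(Q,P)\le24B^2h^2$. Since $\Lambda\preceq2F(\Lambda)$,
\[
\sigma^2\le2\eta\|\theta\|^2+2\,\bE_Q\sum_t(M_t-\omega_t)^2\le2\eta\|\theta\|^2+96B^2h^2+8\alpha_w\le100B^2h^2
\]
for all small $\eta$. With \eqref{eq:num}, this proves \eqref{eq:goal} in case (c).

\paragraph{Passing to the limit.}
The maps $u$ constructed for different $\eta$ send the finite set $\cY$ into one compact ball. Choose a sequence $\eta\to0$ along which they converge. The limit satisfies (a). For each fixed $P$ considered above, \eqref{eq:goal} holds for all small $\eta$. So the limit satisfies (c), and it satisfies (b) for every $P_w$, with a universal constant $c$. As the condition $h^2(P,Q)>\ve$ is open, (b) extends to the closure $\cS(\psi)$.

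Finally, if $Q$ is not positive, then (c) is vacuous. Approximate $Q$ by positive distributions and take a convergent subsequence of their witnesses. Properties (a) and (b) pass to the limit in the same way. This completes the proof of Theorem~\ref{thm:witness}. \hfill$\square$

\end{document}
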